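# A SCALE INVARIANT ALGORITHM FOR NON-CONVEX MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The second order method of Polak, Mayne and Higgins for minimizing the maximum of $m$ functions is invariant under affine changes of variables in the convex case, but its non-convex versions are not. We ask whether this loss can be avoided by a descent method whose search directions depend only on the values, gradients and Hessians at the current point. The answer depends on $m$.

For $m\ge2$ we give an invariant algorithm with convex search direction problems. After almost every perturbation of the functions by quadratic polynomials, all its accumulation points are stationary, whatever the starting point. It converges Q-quadratically to any accumulation point that is stationary and has affinely independent active gradients, strict complementarity and positive definite reduced active Hessians.

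For $m\ge3$ these results need only a canonical metric determined by the derivatives. In three or more variables neither threshold can be lowered. For $m=2$ there is an open set of problems that admit no continuous invariant metric. For $m=1$ there is an open set of problems with a non-stationary point that no invariant method of this type can leave.

## KEY WORDS

min-max problem, scale invariance, Hessian modification, quadratic convergence, operator scaling.

## 1. INTRODUCTION

This paper is concerned with the problem

$$\mathbf P:\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x),\tag{1.1}$$

where $n\ge2$, $\underline m\triangleq\{1,\dots,m\}$, and the smooth functions $f^j$ need not be convex.

To cope with badly scaled design problems, Polak, Mayne and Higgins [12] compute a search direction by replacing each $f^j$ by its own quadratic expansion. For convex problems with unique search directions, they prove that the iterates are unaffected by an invertible affine change of variables. For non-convex problems they add multiples of the identity matrix to the Hessians, and they point out that the two resulting algorithms are not scale invariant. This raises the question of whether the identity matrix can be replaced by something that the problem itself supplies. An indefinite Hessian does not define a metric. A min-max problem, however, offers several Hessians at each point, and together they may define one.

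The related work is as follows. Lyness [9] gives a general framework for the scale invariance of minimization algorithms, and Deuflhard and Heindl [3] give invariant local convergence theorems for Newton's method. Invariant global results, such as those of [7, 11], assume convexity and use the Hessian as a metric. The approach of [12] has been developed for semi-infinite and generalized min-max problems in [13, 14], and a related approach to composite problems appears in [4], again for convex functions. Globally convergent methods for non-convex min-max problems, such as [15, 17], rely on a norm or on matrices that have to be supplied. The affine normal direction of [2] is defined for a single function and uses third derivatives. Mascarenhas [10] shows that Newton's method with a line search can converge to a non-stationary point. We know of no earlier invariant, globally convergent second order method for non-convex problems (1.1).

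Two of our tools come from other fields. The metric in Section 2 is an instance of the construction of Kempf and Ness [8], and is closely related to operator scaling [6]. Its defining equation, with one Hessian and a positive definite constant term, was studied in [5]. The matrices in Section 5 are the reachability Gramians of linear system theory.

We present two algorithms. The first uses the metric, which exists at points that we call *stable*. It is scale invariant, it is globally convergent on stable problems, and it converges Q-quadratically under the local assumptions for which [12, Theorem A.1] states R-order $\sqrt2$. The second adds a safeguard for unstable points. Under a non-singularity condition, the safeguard produces descent at exactly those points where some locally bounded invariant rule can. We then show that the first algorithm suffices for almost all problems when $m\ge3$, and the second when $m\ge2$. Two examples show that these thresholds are sharp for $n\ge3$.

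All subproblems are assumed to be solved exactly, and we report no numerical experiments. The negative results do not cover directions that use memory, randomization or higher derivatives.

## 2. THE METRIC

The following is assumed throughout.

**Assumption 2.1:** Each $f^j$ is twice differentiable, with a locally Lipschitz continuous Hessian. ■

A *jet* is a list $v=(\phi_j,g_j,H_j)_{j\in\underline m}$, with $\phi_j\in\mathbb R$, $g_j\in\mathbb R^n$ and $H_j$ a symmetric $n\times n$ matrix. The jets form a vector space, whose dimension we denote by $N$. The jet of **P** at $x$ is

$$v(x)\triangleq(f^j(x),\nabla f^j(x),f^j_{xx}(x))_{j\in\underline m},$$

and a point is said to have a property when its jet has it. With $\Sigma$ the unit simplex in $\mathbb R^m$, let

$$\tilde\phi_j\triangleq\phi_j-\max_k\phi_k,\qquad g(\mu)\triangleq\sum_j\mu^jg_j,\qquad G\triangleq\sum_jg_jg_j^T.\tag{2.1}$$

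An index $j$ is *active* if $\tilde\phi_j=0$, and $\Sigma(v)$ denotes the set of $\mu\in\Sigma$ supported on the active indices. The jet is *stationary* if $g(\mu)=0$ for some $\mu\in\Sigma(v)$. For $v(x)$ this means $0\in\partial\psi(x)$. A vector $h$ is a *descent direction* if $\langle g_j,h\rangle<0$ for all active $j$.

The substitution $x=Ly+b$, with $L$ invertible, replaces $v$ by

$$vL\triangleq(\phi_j,\;L^Tg_j,\;L^TH_jL)_{j\in\underline m}.\tag{2.2}$$

**Definition 2.1:** Let $\Omega$ be a set of jets which is preserved by (2.2). An *invariant rule* on $\Omega$ is a map $h:\Omega\to\mathbb R^n$ with $h(vL)=L^{-1}h(v)$. An *invariant metric* on $\Omega$ is a map $M$ into the positive definite matrices with $M(vL)=L^TM(v)L$. ■

**Definition 2.2:** A *null flag* of $v$ is a pair of subspaces $\{0\}\ne U\subset V\subset\mathbb R^n$ such that $\dim U+\dim V=n$ and

$$\langle g_j,U\rangle=0,\qquad\langle U,H_jV\rangle=0\qquad\forall\,j\in\underline m.\tag{2.3}$$

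A jet with no null flag is *stable*. ■

Stability is preserved by (2.2). Since flag manifolds are compact, the stable jets form an open set. A jet is stable whenever some linear combination of $G,H_1,\dots,H_m$ is positive definite, because all these forms vanish on $U$. In particular, if one of the $f^j$ is strongly convex, as in [12, Assumption 2.2], then every point is stable, whatever the other functions are.

**Theorem 2.1:** If $v$ is stable, then the equation

$$M=G+\sum_{j=1}^mH_jM^{-1}H_j\tag{2.4}$$

has a unique positive definite solution $M(v)$. The map $M(\cdot)$ is a smooth invariant metric on the stable jets, and

$$G\preceq M(v),\qquad -M(v)\preceq H_j\preceq M(v)\quad\forall\,j\in\underline m.\tag{2.5}$$

**Proof:** For $Q\succ0$ let

$$\Phi(Q)\triangleq-\log\det Q+\operatorname{tr}(GQ)+\tfrac12\sum_j\operatorname{tr}(H_jQH_jQ).$$

Then $M$ solves (2.4) if and only if $M^{-1}$ is a critical point of $\Phi$.

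Let $L$ be invertible and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\ne0$, with $\lambda_1\ge\dots\ge\lambda_n$. Writing $g_j',H_j'$ for the components of $vL$, we have

$$\Phi(Le^{t\Lambda}L^T)=\text{const}-t\operatorname{tr}\Lambda+\sum_{j,a}(g_j')_a^2e^{t\lambda_a}+\tfrac12\sum_{j,a,b}(H_j')_{ab}^2e^{t(\lambda_a+\lambda_b)}.\tag{2.6}$$

This is a convex function of $t$. We claim that it tends to $+\infty$ as $t\to+\infty$.

If it does not, then $\operatorname{tr}\Lambda\ge0$, $(g_j')_a=0$ whenever $\lambda_a>0$, and $(H_j')_{ab}=0$ whenever $\lambda_a+\lambda_b>0$. Suppose that $\lambda_k+\lambda_{n-k}\le0$ for $k=1,\dots,n-1$. Summing gives $\lambda_1+\dots+\lambda_{n-1}\le0$, hence $\lambda_n\ge0$, and hence $\Lambda=0$, which is excluded. Therefore $\lambda_k+\lambda_{n-k}>0$ for some $k\le n/2$, and in particular $\lambda_k>0$. The spans of the first $k$ and the first $n-k$ coordinate vectors then form a null flag of $vL$. This contradicts stability and proves the claim.

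The claim also applies to $-\Lambda$, so (2.6) is not affine in $t$. Its second derivative, a non-negative combination of exponentials, is therefore everywhere positive.

The set of symmetric $Z$ with $\Phi(e^Z)\le\Phi(I)$ is closed, star-shaped about $0$ and contains no ray from $0$. It is thus compact, and $\Phi$ has a minimizer. Any two distinct positive definite matrices lie on a curve $Le^{t\Lambda}L^T$, so there is no other critical point. Every non-zero tangent vector at the minimizer is the velocity of such a curve, so the Hessian of $\Phi$ there is positive definite. Smoothness now follows from the Implicit Function Theorem.

Invariance follows from uniqueness. Finally, (2.4) gives $G\preceq M$ and $(M^{-1/2}H_jM^{-1/2})^2\preceq I$, which is (2.5). ■

When $G=0$ and the $H_j$ are diagonal, $M=(\sum_jH_j^2)^{1/2}$. Thus $M$ may be regarded as a joint absolute value of the Hessians.

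## 3. THE ALGORITHM (Stable Problems)

We begin with Pshenichnyi's direction [15], written for an inverse metric $Q\succeq0$ that may be singular. Let

$$\theta_Q(v)\triangleq\max_{\mu\in\Sigma}\Big\{\sum_j\mu^j\tilde\phi_j-\tfrac12\langle g(\mu),Qg(\mu)\rangle\Big\},\qquad h_Q(v)\triangleq-Qg(\mu),\tag{3.1}$$

where $\mu$ is any maximizer.

**Lemma 3.1:** The functions $\theta_Q(v)$ and $h_Q(v)$ are well defined and continuous in $(v,Q)$, and

$$\max_j\{\tilde\phi_j+\langle g_j,h_Q\rangle\}\le\theta_Q\le0.\tag{3.2}$$

Each maximizer in (3.1) is supported on the indices attaining the maximum in (3.2). Moreover, $\theta_Q(v)=0$ if and only if $Qg(\mu)=0$ for some $\mu\in\Sigma(v)$. Replacing $(v,Q)$ by $(vL,L^{-1}QL^{-T})$ leaves $\theta_Q$ unchanged and replaces $h_Q$ by $L^{-1}h_Q$.

**Proof:** Problem (3.1) is the dual of the strongly convex problem

$$\min_w\max_j\{\tilde\phi_j+\langle Q^{1/2}g_j,w\rangle+\tfrac12\|w\|^2\}.$$

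The unique solution $w=-Q^{1/2}g(\mu)$ depends continuously on the data, and $h_Q=Q^{1/2}w$. This gives continuity, (3.2) and the statement about supports. The remaining statements are read off from (3.1). ■

Now let $v=v(x)$ be stable and non-stationary, and let $M=M(v)$. Let $(\theta^0,h^0)$ be given by (3.1) with $Q=M^{-1}$, and set $\eta\triangleq-\theta^0>0$. Let $J$ be the set of indices maximizing $\tilde\phi_j+\langle g_j,h^0\rangle$, and let

$$\Gamma\triangleq\sum_{j,k\in J}(g_j-g_k)(g_j-g_k)^T.\tag{3.3}$$

Let $\rho$ be the least number in $[1,1+1/\eta]$ such that

$$H_j+(\rho-1)\Gamma\succeq\eta M\qquad\forall\,j\in J,\tag{3.4}$$

and let $\rho=1$ if there is no such number. For each $j\in\underline m$, let $\gamma_j\ge0$ be the least number for which

$$B_j\triangleq H_j+\rho\Gamma+\gamma_jM\succeq\eta M.\tag{3.5}$$

The term $\rho\Gamma$ is adapted from the Appendix of [12]. By (2.5), $\gamma_j\le1+\eta$ and $\Gamma\preceq2mG\preceq2mM$. Hence

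$$\eta M\preceq B_j\preceq\kappa M,\qquad\kappa\triangleq2+\eta+2m\rho.\tag{3.6}$$

The search direction $h(x)$ is the unique solution of the convex problem

$$\theta(x)\triangleq\min_h\max_j\{\tilde\phi_j+\langle g_j,h\rangle+\tfrac12\langle h,B_jh\rangle\}.\tag{3.7}$$

Substituting $h=h^0/\kappa$ and using $\tilde\phi_j\le0$, we obtain

$$\theta(x)\le-\eta/\kappa.\tag{3.8}$$

**Algorithm 3.1.**

*Data:* $x_0\in\mathbb R^n$, $\alpha,\beta\in(0,1)$, $S\triangleq\{1,\beta,\beta^2,\dots\}$.

*Step 0:* Set $i=0$.

*Step 1:* If $x_i$ is stationary, stop. Otherwise compute $M(v(x_i))$, $\theta_i=\theta(x_i)$ and $h_i=h(x_i)$.

*Step 2:* Compute the Armijo step size

$$\lambda_i\triangleq\max\{\lambda\in S\mid\psi(x_i+\lambda h_i)-\psi(x_i)\le\lambda\alpha\theta_i\}.\tag{3.9}$$

*Step 3:* Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

**Assumption 3.1:** Every $x$ with $\psi(x)\le\psi(x_0)$ is stable. ■

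**Lemma 3.2:** Let $X\subset\mathbb R^n$ be bounded and let $C,\delta>0$. There is a $\delta'>0$ with the following property. If $x\in X$, $\|h\|\le C$, and the jet $v(x)$ satisfies

$$\max_j\{\tilde\phi_j+\langle g_j,h\rangle\}\le\theta\le-\delta,$$

then rule (3.9), applied to $(x,h,\theta)$, decreases $\psi$ by at least $\delta'$.

**Proof:** For $\lambda\in[0,1]$ we have $\tilde\phi_j\le\lambda\tilde\phi_j$. Hence $\psi(x+\lambda h)-\psi(x)\le\lambda\theta+C'\lambda^2$, where $C'>0$ depends only on the problem, $X$ and $C$. The step size is therefore at least $\min\{1,\beta(1-\alpha)\delta/C'\}$. ■

**Lemma 3.3:** Let $\hat x$ be stable and non-stationary. Then there is a $\delta'>0$ such that an iteration of Algorithm 3.1, from any point sufficiently near $\hat x$, decreases $\psi$ by at least $\delta'$.

**Proof:** By Theorem 2.1 and Lemma 3.1, the quantities $M$, $M^{-1}$, $\eta$, $1/\eta$ and $\kappa$ are bounded near $\hat x$. By (3.8), $\theta(x)$ is bounded away from zero. Taking an active $j$ in (3.7) gives $\langle g_j,h\rangle+\frac\eta2\langle h,Mh\rangle\le0$ for $h=h(x)$, so $h(x)$ is bounded. Lemma 3.2 now applies. ■

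**Theorem 3.4:** Under Assumption 3.1, Algorithm 3.1 is well defined, and every accumulation point of its iterates is stationary.

**Proof:** The iterates remain in the initial level set, and so they and their accumulation points are stable. If $\hat x$ is an accumulation point, then $\psi(x_i)$ decreases to $\psi(\hat x)$. By Lemma 3.3 this is impossible unless $\hat x$ is stationary. ■

**Theorem 3.5:** Suppose that Assumption 3.1 holds, that $L$ is invertible, and that $x_0=Lx_0'+b$. If Algorithm 3.1 is applied to the functions $f^j(L\,\cdot+b)$ from $x_0'$, then its iterates satisfy $x_i=Lx_i'+b$ for all $i$.

**Proof:** By Theorem 2.1 and Lemma 3.1, passing from $v$ to $vL$ leaves $\eta$ and $J$ unchanged, and transforms $H_j$, $\Gamma$ and $M$ by the same congruence. Hence $\rho$, $\gamma_j$ and $\theta$ are unchanged, and $h$ is replaced by $L^{-1}h$. The step sizes therefore agree, and the result follows by induction. ■

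## 4. QUADRATIC CONVERGENCE

Let $\hat x$ be a stationary point with active set $A$. The local assumptions are those of [12, Theorem A.1], imposed only at $\hat x$.

**Assumption 4.1:** The gradients $\nabla f^j(\hat x)$, $j\in A$, are affinely independent, and the multiplier $\hat\mu\in\Sigma(v(\hat x))$ with $\sum_j\hat\mu^j\nabla f^j(\hat x)=0$ is positive on $A$. ■

**Assumption 4.2:** For each $j\in A$, the matrix $f^j_{xx}(\hat x)$ is positive definite on

$$T\triangleq\{u\mid\langle\nabla f^k(\hat x),u\rangle=0\ \ \forall\,k\in A\}.\qquad■$$

**Lemma 4.1:** Under Assumptions 4.1 and 4.2, $\hat x$ is stable. There is a $C>0$ such that, for every non-stationary $x$ sufficiently near $\hat x$, rule (3.9) returns $\lambda=1$, and $y=x+h(x)$ satisfies

$$\|y-\hat x\|\le C\|x-\hat x\|^2,\qquad\psi(x)-\psi(y)\ge\tfrac12[\psi(x)-\psi(\hat x)].\tag{4.1}$$

**Proof:** A null flag at $\hat x$ would have $U\subset T$, with the active Hessians vanishing on $U$. Assumption 4.2 excludes this. Let $d\triangleq\hat x-x$ and $r\triangleq\|d\|$.

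(i) *The matrices $B_j$.* As $r\to0$ we have $\eta\to0$ and $h^0\to0$, so $J\subset A$ for small $r$. The maximizers in (3.1) tend to $\hat\mu$, which is the only maximizer at $\hat x$. They are supported on $J$, and hence $J=A$.

It follows that $\Gamma=\hat\Gamma+O(r)$, where $\hat\Gamma$ is the matrix (3.3) formed at $\hat x$ with $J=A$. Since $\sum_j\hat\mu^j\nabla f^j(\hat x)=0$, the kernel of $\hat\Gamma$ is $T$. By Assumption 4.2 there are $\bar\rho,c>0$ such that $H_j+\bar\rho\Gamma\succeq cI$ for $j\in A$ and small $r$.

Thus, for small $r$, (3.4) holds with $\rho\le\bar\rho+1$, and $\gamma_j=0$ for $j\in A$. For these $j$, the matrix $B_j$ is a convex combination of $H_j+(\rho-1)\Gamma\succeq0$ and $H_j+(\bar\rho+1)\Gamma\succeq cI$, with weight at least $1/(\bar\rho+1)$ on the latter. Hence $B_j\succeq c'I$ for $j\in A$, with $c'>0$ fixed. All the $B_j$ are bounded, by (3.6).

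(ii) *The step.* Let

$$q_j(z)\triangleq f^j(x)+\langle g_j,z-x\rangle+\tfrac12\langle z-x,B_j(z-x)\rangle,\qquad q\triangleq\max_{j\in A}q_j.$$

For $j\in A$, Taylor's Theorem gives

$$q_j(\hat x)=\psi(\hat x)+\tfrac\rho2\langle d,\Gamma d\rangle+O(r^3),\qquad\nabla q_j(\hat x)=\nabla f^j(\hat x)+\rho\hat\Gamma d+O(r^2).\tag{4.2}$$

Fix $k\in A$. The map $(q_j-q_k)_{j\in A\setminus\{k\}}$ has value $O(r^3)$ at $\hat x$ and bounded second derivatives. By Assumption 4.1, its derivative at $\hat x$ tends to a surjective matrix. By the Inverse Function Theorem there is a point $\bar y=\hat x+O(r^3)$ at which all the $q_j$, $j\in A$, are equal. (If $A=\{k\}$, take $\bar y=\hat x$.)

By (3.3) we may write $\rho\hat\Gamma d=\sum_{j\in A}\nu^j\nabla f^j(\hat x)$, with $\sum_j\nu^j=0$ and $\nu=O(r)$. For small $r$, the vector $\mu\triangleq\hat\mu-\nu$ lies in $\Sigma$, and (4.2) gives $\sum_j\mu^j\nabla q_j(\bar y)=O(r^2)$. If $y$ minimizes $q$, then

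$$0\ge q(y)-q(\bar y)\ge\sum_{j\in A}\mu^j[q_j(y)-q_j(\bar y)]\ge-O(r^2)\|y-\bar y\|+\tfrac{c'}2\|y-\bar y\|^2.$$

Hence $y=\hat x+O(r^2)$. For $j\notin A$ and small $r$ we have $q_j(y)<q(y)$. Therefore $h\triangleq y-x$ solves (3.7), and the first part of (4.1) holds.

(iii) *The step size.* For small $r$, $q(x)=\psi(x)$. Strong convexity gives

$$\theta(x)=q(y)-q(x)\le-\tfrac{c'}2\|h\|^2,$$

where $h=d+O(r^2)$. Also,

$$\psi(y)=q(y)-\tfrac\rho2\langle h,\Gamma h\rangle+O(r^3).\tag{4.3}$$

Thus $\psi(y)-\psi(x)\le\theta(x)+O(r^3)\le\alpha\theta(x)$ for small $r$, and the unit step is accepted.

Since $q(y)\le q(\hat x)$, relations (4.2) and (4.3) give $\psi(y)-\psi(\hat x)\le O(r^3)$. On the other hand, $\psi(x)-\psi(y)\ge\frac{\alpha c'}2\|h\|^2$. Hence $\psi(x)-\psi(y)\ge\psi(y)-\psi(\hat x)$ for small $r$, which is the second part of (4.1). ■

**Theorem 4.2:** Suppose that an infinite sequence generated by Algorithm 3.1 has a stationary accumulation point $\hat x$ satisfying Assumptions 4.1 and 4.2. Then the sequence converges to $\hat x$ Q-quadratically, and $\lambda_i=1$ for all large $i$.

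**Proof:** Apply Lemma 4.1 repeatedly, beginning at an iterate sufficiently near $\hat x$. ■

## 5. THE ALGORITHM (General Problems)

At an unstable point one may still be able to construct an invariant descent direction without a metric. In this section we determine when this is so.

Fix a finite set $\mathcal A\subset\mathbb R^m$. For $m\ge2$ we require it to contain the vectors $(1,t,0,\dots,0)$, $t=0,\dots,n$. For $m=1$ we take $\mathcal A=\{1\}$. For $a\in\mathcal A$, let $F_a\triangleq\sum_ja^jH_j$.

**Definition 5.1:** A jet is *regular* if some $F_a$ is non-singular. A non-stationary jet $v$ is *blocked* if it has a null flag $(U,V)$ with $\langle g(\mu),V\rangle=0$ for some $\mu\in\Sigma(v)$. ■

The regular jets form an open set which is preserved by (2.2). With $\mathcal A=\{0,\dots,n\}^m$, regularity means that some linear combination of the Hessians is non-singular.

**Theorem 5.1:** Let $h(\cdot)$ be a locally bounded invariant rule on the regular jets. If $v$ is regular and has a null flag $(U,V)$, then $h(v)\in V$. In particular, if $v$ is blocked, then $h(v)$ is not a descent direction.

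**Proof:** Write $V=U\oplus V_1$ and $\mathbb R^n=V\oplus V_2$. For $t>0$, let $L_t$ act as multiplication by $1/t$, $1$ and $t$ on $U$, $V_1$ and $V_2$, respectively. By (2.3), $vL_t$ has a limit as $t\to0$.

Since $\dim V_2=\dim U$, we have $\det L_t=1$. The determinants of the $F_a$ are thus constant in $t$, and the limit is regular. Consequently $h(vL_t)=L_t^{-1}h(v)$ remains bounded, which forces the $V_2$ component of $h(v)$ to vanish.

If $v$ is blocked, it follows that $\langle g(\mu),h(v)\rangle=0$ for some $\mu\in\Sigma(v)$. This excludes descent. ■

We now construct a rule for which this is the only obstruction. For non-singular $F=F_a$, let

$$E_j\triangleq F^{-1}H_j,\qquad W_0\triangleq F^{-1}GF^{-1},\qquad W_{l+1}\triangleq\sum_jE_jW_lE_j^T,\qquad W(F)\triangleq\sum_{l=0}^{n-1}W_l.\tag{5.1}$$

For regular $v$, define

$$Q(v)\triangleq\sum_{a:\ \det F_a\ne0}\omega_a^{\,n+1}\,W(F_a),\qquad\omega_a\triangleq\frac{(\det F_a)^2}{\sum_{b\in\mathcal A}(\det F_b)^2}.\tag{5.2}$$

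Let $\bar\theta(v)$ and $\bar h(v)$ be given by (3.1) with $Q=Q(v)$.

**Theorem 5.2:** On the regular jets, $\bar\theta$ is continuous and unchanged by (2.2), and $\bar h$ is a continuous invariant rule. If $v$ is regular and is neither stationary nor blocked, then $\bar\theta(v)<0$ and $\bar h(v)$ is a descent direction.

**Proof:** Each term of $W(F)$ contains at most $2n$ factors $F^{-1}$. Hence $(\det F_a)^{2n}W(F_a)$ is a polynomial in $v$. Each summand of (5.2) therefore extends continuously by zero, and $Q(\cdot)$ is continuous. The weights $\omega_a$ are unchanged by (2.2), and $Q(vL)=L^{-1}Q(v)L^{-T}$. The first assertion now follows from Lemma 3.1.

Suppose that $v$ is regular and non-stationary, and that $\bar\theta(v)=0$. By Lemma 3.1 there is a $\mu\in\Sigma(v)$ such that $g\triangleq g(\mu)\ne0$ and $Q(v)g=0$. Choose a non-singular $F=F_a$, and let $K$ be the range of $W(F)$. Then $\langle g,K\rangle=0$.

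The ranges of the partial sums in (5.1) increase strictly until they become invariant under all the $E_j$. Hence $K$ contains the vectors $F^{-1}g_j$ and is invariant under the $E_j$.

Let $K'\triangleq(FK)^\perp$. The $E_j$ are self-adjoint for the form $\langle\cdot,F\cdot\rangle$, so $K'$ is also invariant under them. Furthermore, $\langle g_j,K'\rangle=0$, because $g_j\in FK$. Set

$$U\triangleq K\cap K',\qquad V\triangleq K+K'.$$

Then $0\ne F^{-1}g\in U$ and $\dim U+\dim V=n$. Also $\langle U,FV\rangle=0$, and since $E_jV\subset V$, we obtain $\langle U,H_jV\rangle=0$. Thus $(U,V)$ is a null flag with $\langle g,V\rangle=0$, and $v$ is blocked.

Finally, when $\bar\theta(v)<0$, (3.2) shows that $\bar h(v)$ is a descent direction. ■

**Algorithm 5.1.**

*Data:* As for Algorithm 3.1, together with $\mathcal A$.

*Step 0:* Set $i=0$.

*Step 1:* If $x_i$ is stable and non-stationary, let $y_i$ be the result of one iteration of Algorithm 3.1 from $x_i$. Otherwise set $y_i=x_i$.

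*Step 2:* If $x_i$ is regular and $\bar\theta(v(x_i))<0$, let $z_i$ be the point obtained by applying (3.9) with $\bar h(v(x_i))$ and $\bar\theta(v(x_i))$. Otherwise set $z_i=x_i$.

*Step 3:* If $y_i=z_i=x_i$, stop. If

$$\psi(x_i)-\psi(y_i)\ge\tfrac12[\psi(x_i)-\psi(z_i)],$$

set $x_{i+1}=y_i$. Otherwise set $x_{i+1}=z_i$.

*Step 4:* Increase $i$ by one and return to Step 1. ■

**Theorem 5.3:** Algorithm 5.1 is scale invariant in the sense of Theorem 3.5, without Assumption 3.1. Let $\hat x$ be its last iterate or an accumulation point of its iterates.

(i) If $\hat x$ is stable, or is regular and not blocked, then it is stationary.

(ii) If the sequence is infinite and $\hat x$ is a stationary point satisfying Assumptions 4.1 and 4.2, then $x_i\to\hat x$ Q-quadratically.

**Proof:** Invariance follows from Theorem 5.2 and the proof of Theorem 3.5.

(i) Each iteration achieves at least half the larger of the decreases obtained by $y_i$ and $z_i$. Suppose that $\hat x$ is non-stationary. If it is stable, Lemma 3.3 gives a fixed positive decrease from all points near $\hat x$. If it is regular and not blocked, Theorem 5.2, (3.2) and Lemma 3.2 do the same. In either case $\hat x$ can be neither a last iterate nor an accumulation point.

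(ii) No iterate is stationary, since the algorithm would then stop. Also, $\psi(x_i)\ge\psi(\hat x)$ for all $i$. If the test in Step 3 failed at an $x_i$ near $\hat x$, then (4.1) would give

$$\psi(x_i)-\psi(x_{i+1})>2[\psi(x_i)-\psi(y_i)]\ge\psi(x_i)-\psi(\hat x),$$

which is impossible. Hence $x_{i+1}=y_i$ near $\hat x$, and Lemma 4.1 applies repeatedly. ■

## 6. GENERIC PROBLEMS (Two or More Functions)

The jets of a problem form an $n$-parameter family. They can therefore be expected to miss any set of codimension greater than $n$.

The sets considered below are semialgebraic, and we use the standard properties of dimension for such sets [1]. We also use the following theorem of Waterhouse [16]: the pairs of complex symmetric $n\times n$ matrices with $\det(H_1+tH_2)\equiv0$ form an algebraic set of codimension $n+1$. The real pairs in this set consequently have real codimension at least $n+1$.

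**Lemma 6.1:** (i) If $m\ge3$, or $m=n=2$, then the unstable jets have codimension at least $n+1$.

(ii) If $m\ge2$, then the jets that are blocked or not regular have codimension at least $n+1$.

**Proof:** Fix $k=\dim U$, so that $1\le k\le n/2$. For a given flag $(U,V)$, the number of independent linear conditions that (2.3) imposes on each pair $(g_j,H_j)$ is

$$d_k\triangleq k+\tfrac12k(k+1)+k(n-2k)=kn-\tfrac32k(k-1).$$

Note that $d_k-n=(k-1)(n-\frac32k)\ge0$. The flags form a manifold of dimension

$$k(n-k)+k(n-2k)=2d_k-3k.$$

Hence the jets having a null flag with $\dim U=k$ have codimension at least

$$md_k-(2d_k-3k)=(m-2)d_k+3k.\tag{6.1}$$

This is at least $n+3$ if $m\ge3$, and it equals $3$ if $m=n=2$. Thus (i) holds.

For blocked jets, fix also the support of $\mu$, and let it have $s$ elements. The choice of $\mu$ adds $s-1$ parameters, while equality of the corresponding $\phi_j$ adds $s-1$ conditions. Since the $g_j$ already vanish on $U$, the requirement $\langle g(\mu),V\rangle=0$ adds $n-2k$ further independent linear conditions. The codimension is therefore at least

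$$(m-2)d_k+3k+(n-2k)\ge n+k\ge n+1.\tag{6.2}$$

Finally, if a jet is not regular, then $\det(H_1+tH_2)$ vanishes at $n+1$ values of $t$, and hence identically. The theorem of Waterhouse completes the proof. ■

Let $\Pi$ be the $N$-dimensional space of $m$-tuples of polynomials of degree at most two. For $p\in\Pi$, let $\mathbf P_p$ be problem (1.1) with $f^j$ replaced by $f^j+p^j$.

**Theorem 6.2:** Let the $f^j$ be any functions satisfying Assumption 2.1, and let $m\ge2$. Then the following hold for Lebesgue almost every $p\in\Pi$.

(i) For every starting point, any last iterate or accumulation point of Algorithm 5.1, applied to $\mathbf P_p$, is stationary.

(ii) If $m\ge3$, or $m=n=2$, then every $x\in\mathbb R^n$ is stable for $\mathbf P_p$. Hence the metric (2.4) exists everywhere, and the conclusion of (i) also holds for Algorithm 3.1.

**Proof:** Let $Z$ be either of the sets in Lemma 6.1. For $x\in\mathbb R^n$ and a jet $v$, let $p(x,v)$ be the unique element of $\Pi$ whose jet at $x$ is $v-v(x)$. By Assumption 2.1, the map $p(\cdot,\cdot)$ is locally Lipschitz continuous.

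A perturbed problem has a jet in $Z$ if and only if its perturbation belongs to $p(\mathbb R^n\times Z)$. The set $\mathbb R^n\times Z$ is a finite union of manifolds of dimension at most $N-1$, so its image has measure zero in $\Pi$. The assertions now follow from Theorems 5.3 and 3.4. ■

The theorem applies in particular to the exact penalty function $f+\sigma\max\{0,c^1,\dots,c^l\}$, for fixed $\sigma>0$ and $l\ge1$. Indeed, quadratic perturbations of $(f,c^1,\dots,c^l)$ correspond linearly and bijectively to those of $(f,f+\sigma c^1,\dots,f+\sigma c^l)$. Thus one inequality constraint is generically enough for a scale invariant, globally convergent minimization of the penalty function.

## 7. COUNTEREXAMPLES (One or Two Functions)

We show that for $n\ge3$ neither part of Theorem 6.2 extends to smaller $m$. Write $x=(\xi_1,\dots,\xi_n)$. For four times continuously differentiable $p$, let

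$$|||p|||\triangleq\sum_{l=0}^3\|D^lp(0)\|+\sup_x\|D^4p(x)\|.$$

This norm is finite on quadratic polynomials, and it controls the derivatives of order up to three on the unit ball.

We use one consequence of degree theory. If a smooth map of $\mathbb R^k$ into itself has a zero with non-singular Jacobian, then every continuous map that is sufficiently close to it, uniformly near that zero, has a nearby zero.

### Two functions

**Lemma 7.1:** If $v$ has a null flag with $\dim U=1$, then no continuous invariant metric is defined on an open set containing $v$.

**Proof:** Let $U$ be spanned by the unit vector $u$, and let $V=w^\perp$. Then $\langle w,u\rangle=0$ and $H_ju=a_jw$ for some scalars $a_j$. For $\varepsilon>0$, let $v_\varepsilon$ be obtained from $v$ by replacing $H_j$ by $H_j+\varepsilon a_juu^T$. Set

$$w_\varepsilon\triangleq w+\varepsilon u,\qquad R_\varepsilon\triangleq I-\frac2\varepsilon\,uw_\varepsilon^T.$$

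The matrix $R_\varepsilon$ reverses $u$ and fixes $w_\varepsilon^\perp$ pointwise. Each new Hessian maps $u$ to a multiple of $w_\varepsilon$, and $\langle g_j,u\rangle=0$. Hence $v_\varepsilon R_\varepsilon=v_\varepsilon$.

An invariant metric must therefore satisfy $R_\varepsilon^TM(v_\varepsilon)R_\varepsilon=M(v_\varepsilon)$. It follows that the condition number of $M(v_\varepsilon)$ is at least $\|R_\varepsilon\|^2$, which is unbounded as $v_\varepsilon\to v$. ■

**Theorem 7.2:** Let $m=2$, $n\ge3$, and

$$f^1(x)=\xi_1\xi_2+\tfrac12\sum_{k\ge3}\xi_k^2+\tfrac16\xi_1^3+\|x\|^4,\qquad f^2(x)=1+\xi_2+\tfrac12\sum_{k\ge2}\xi_k^2+\tfrac12\xi_1^2\xi_3+\|x\|^4.$$

If $|||p^1|||$ and $|||p^2|||$ are sufficiently small, then the problem with functions $f^j+p^j$ has a non-stationary point whose jet lies in no open domain of a continuous invariant metric.

**Proof:** Take $x=(\xi_1,\xi_2,\xi_3,0,\dots,0)$, $u=(1,u_2,\dots,u_n)$ and $t\in\mathbb R$. Consider the following $n+3$ equations in these $n+3$ unknowns, with the jet evaluated at $x$:

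$$(H_2-tH_1)u=0,\qquad\langle u,H_1u\rangle=0,\qquad\langle g_1,u\rangle=0,\qquad\langle g_2,u\rangle=0.\tag{7.1}$$

For the unperturbed problem they hold when all the unknowns vanish. The linear parts of their left sides at that point are

$$\xi_3,\quad u_2-t,\quad\xi_1+u_3,\quad u_4,\dots,u_n,\quad\xi_1+2u_2,\quad\xi_2,\quad u_2.$$

These forms are linearly independent. Hence (7.1) has a nearby solution for every small perturbation.

At that solution $H_1$ is non-singular, and $(\operatorname{span}u,(H_1u)^\perp)$ is a null flag. Only the second function is active, and its gradient is non-zero. Lemma 7.1 completes the proof. ■

### One function

In the last result, arbitrary step sizes of either sign are allowed.

**Theorem 7.3:** Let $m=1$ and

$$f(x)=\xi_n+\xi_1\xi_n+\tfrac12\sum_{1<k<n}\xi_k^2+\|x\|^4.$$

If $|||p|||$ is sufficiently small, then $\psi=f+p$ has bounded level sets and a regular point $x_0$ with $\nabla\psi(x_0)\ne0$ and the following property. Let $h(\cdot)$ be any invariant rule defined at $v(x_0)$. If $n=2$, assume also that it is defined and locally bounded on the regular jets. Then

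$$\psi\big(x_0+\lambda h(v(x_0))\big)\le\psi(x_0)\quad\Longrightarrow\quad\lambda h(v(x_0))=0.\tag{7.2}$$

Thus no descent method that moves along such directions can leave $x_0$.

**Proof:** The level sets are bounded when $\sup_x\|D^4p(x)\|<24$. For small $x$ and $p$, the Hessian $H$ of $\psi$ is non-singular and its gradient $g$ is non-zero. Let $u(x)\triangleq H^{-1}g$, and consider the map

$$(\xi_1,\xi_n)\mapsto\big(\langle g,u\rangle,\ D^3\psi(x)[u,u,u]\big),\qquad x=(\xi_1,0,\dots,0,\xi_n).\tag{7.3}$$

For $p=0$ we have $u=(1+\xi_1,0,\dots,0,\xi_n)+O(\|x\|^2)$, and (7.3) equals $(2\xi_n,24\xi_1)+O(\|x\|^2)$. Hence (7.3) has a zero $x_0$ near the origin for every small $p$.

From now on $g$, $H$ and $u$ are evaluated at $x_0$. Let $\chi(t)\triangleq\psi(x_0+tu)$. Then

$$\chi'(0)=\langle g,u\rangle=0,\qquad\chi''(0)=\langle u,Hu\rangle=\langle u,g\rangle=0,\qquad\chi'''(0)=0.$$

Moreover, $\chi''''(t)\ge(24-|||p|||)\|u\|^4>0$ for all $t$. Therefore $\chi(t)>\chi(0)$ for all $t\ne0$, and it remains to show that $h\triangleq h(v(x_0))$ is a multiple of $u$.

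For $n=2$, the pair $(\operatorname{span}u,\operatorname{span}u)$ is a null flag, and Theorem 5.1 applies.

For $n\ge3$, let $V\triangleq g^\perp$. If $w\in V$ and $\langle w,Hw\rangle\ne0$, then the reflection

$$R\triangleq I-\frac{2\,w(Hw)^T}{\langle w,Hw\rangle}$$

satisfies $v(x_0)R=v(x_0)$. By invariance $Rh=h$, that is, $\langle Hh,w\rangle=0$. The restriction of $H$ to $V$ has rank $n-2\ge1$, so these vectors $w$ span $V$. Hence $Hh$ is a multiple of $g$, and $h$ is a multiple of $u$. ■

## REFERENCES

[1] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin (1998).

[2] Cheng, H.-B., Cheng, L.-T., and Yau, S.-T., "Minimization with the affine normal direction," *Commun. Math. Sci.* 3, pp. 561-574 (2005).

[3] Deuflhard, P. and Heindl, G., "Affine invariant convergence theorems for Newton's method and extensions to related methods," *SIAM J. Numer. Anal.* 16, pp. 1-10 (1979).

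[4] Doikov, N. and Nesterov, Yu., "Optimization methods for fully composite problems," arXiv:2103.12632 (2021).

[5] Ferrante, A. and Levy, B. C., "Hermitian solutions of the equation $X=Q+NX^{-1}N^*$," *Linear Algebra Appl.* 247, pp. 359-373 (1996).

[6] Gurvits, L., "Classical complexity and quantum entanglement," *J. Comput. System Sci.* 69, pp. 448-484 (2004).

[7] Hanzely, S., Kamzolov, D., Pasechnyuk, D., Gasnikov, A., Richtárik, P., and Takáč, M., "A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate," arXiv:2211.00140 (2022).

[8] Kempf, G. and Ness, L., "The length of vectors in representation spaces," *Lecture Notes in Mathematics* 732, pp. 233-243 (1979).

[9] Lyness, J. N., "The affine scale invariance of minimization algorithms," *Math. Comp.* 33, pp. 265-287 (1979).

[10] Mascarenhas, W. F., "Newton's iterates can converge to non-stationary points," *Mathematical Programming* 112, pp. 327-334 (2008).

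[11] Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[12] Polak, E., Mayne, D. Q., and Higgins, J. E., "A superlinearly convergent algorithm for min-max problems," Memorandum UCB/ERL M86/103, University of California, Berkeley (1986).

[13] Polak, E., Mayne, D. Q., and Higgins, J. E., "On the extension of Newton's method to semi-infinite minimax problems," Memorandum UCB/ERL M89/92, University of California, Berkeley (1989).

[14] Polak, E., Qi, L., and Sun, D., "Second-order algorithms for generalized finite and semi-infinite min-max problems," *SIAM J. Optim.* 11, pp. 937-961 (2001).

[15] Pshenichnyi, B. N. and Danilin, Yu. M., *Numerical Methods in Extremal Problems*, Nauka, Moscow (1975).

[16] Waterhouse, W. C., "The codimension of singular matrix pairs," *Linear Algebra Appl.* 57, pp. 227-245 (1984).

[17] Zhou, J. L. and Tits, A. L., "Nonmonotone line search for minimax problems," *J. Optim. Theory Appl.* 76, pp. 455-476 (1993).
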